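# The Partner Units Problem: How Many Spare Partner Ports Make It Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partner units problem (PUP), indicators and sensors are placed on units of capacity UCAP, each of which may have at most IUCAP partner units. We ask how far IUCAP must be raised before a solvable instance becomes easy to solve, when the number of units is not limited. Suppose that a solution with UCAP $=c$ and IUCAP $=d$ exists. For fixed $d$, and more generally for $d=c^{o(1)}$, we find in polynomial time a solution with UCAP $=c$ and IUCAP $=c^{1/2+o(1)}$. Unless P = NP, no exponent below $1/2$ works for all fixed $d$. For every fixed $d\ge3$ and every sufficiently large fixed $c$, it is NP-hard to reach IUCAP $=c^{\max\{1/80,\;1/2-4096/d\}}$. This holds even if a unit may host a constant fraction, depending on $c$, of all elements.

## 1. Introduction

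The partner units problem (PUP; Falkner et al., 2010) is a configuration problem from railway safety. Occupancy indicators compute their signals from wheel sensors, and both kinds of element are attached to processing units. A unit takes at most UCAP elements of each kind. If an indicator needs a sensor on another unit, the two units become partners, and a unit has ports for only IUCAP partners.

Earlier complexity results concern the exact problem. Aschinger et al. (2011) gave a polynomial algorithm for IUCAP $=2$ and fixed UCAP. Teppan and Friedrich (2013) proved NP-completeness for fixed IUCAP $\ge3$ by reductions from bin packing, which use a limit on the number of units. Teppan (2017) obtained NP-completeness results for the decision variant, which has no such limit. An engineer's natural response to these results is to buy units with more ports. Does that make configuration easy?

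Let an instance be solvable with UCAP $=c$ and IUCAP $=d$. Two observations frame the question:

1. Every element has at most $c(d+1)$ neighbours (Aschinger et al., 2011). So with $c(d+1)$ ports one can give each element its own unit.
2. NP-completeness of the exact problem does not exclude an efficient algorithm that uses $d+1$ ports.

We know of no earlier result between these extremes. With the number of units not limited, our contributions are:

1. We show that, for fixed $d\ge 3$ and large fixed $c$, the task stays NP-hard with a number of ports polynomial in $c$, even with units of linear size. The exponent is at least $1/80$ and at least $1/2-4096/d$.
2. We give a deterministic polynomial algorithm that respects UCAP $=c$ and, for fixed $d$, uses $\sqrt c\cdot2^{O(\sqrt{\log c})}$ ports.

Thus, unless P = NP, the best exponent valid for all fixed $d$ is exactly $1/2$.

Section 2 proves the hardness results, Section 3 presents the algorithm, and Section 4 summarizes the resulting landscape. Logarithms are binary.

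## 2. Complexity of the PUP with Spare Ports

**Definition 1.** An *input graph* is a bipartite graph $G$ whose $n$ vertices, the *elements*, are indicators and sensors. An *assignment* places each element on a unit, and arbitrarily many units are available. Two distinct units are *partners* if they host adjacent elements. In a *$d$-assignment*, every unit has at most $d$ partners. A *$(c,d)$-solution* is a $d$-assignment with at most $c$ indicators and at most $c$ sensors on each unit.

The bounds need not be integers. Our hardness results also hold when the set of units is part of the input, since $n$ units can be supplied.

The reduction stores a bit in a set of $c$ elements, according to whether they are concentrated on few units or scattered over many. Random matchings force neighbouring sets to store the same bit. Where the graph is locally a tree, however, a set can be scattered gradually by repeated halving. Combining the two effects gives an NP-hard Boolean promise problem.

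Fix integers $c$ and $k$ with
$$k\ge4,\qquad c^{1/k}\ge\max\{2^{120},\log c\},\tag{1}$$
and put
$$D=c^{1/2-1/k},\qquad g=512k,\qquad t=\lceil\log c\rceil .$$
We use the following bound of Hoeffding (1963). If $Z$ is a sum of independent hypergeometric variables with at most $r$ draws in total, then $\Pr[Z\le \mathbb EZ-a]\le e^{-2a^2/r}$ for $a\ge0$.

**Definition 2.** A *bundle* is a set of $c$ elements of the same kind. An assignment partitions it into *classes*, its nonempty intersections with the units. A class is *heavy* if it has at least $8\sqrt c$ elements, and *light* otherwise. The bundle has *value* 1 if its heavy classes contain at least $3c/4$ elements, and value 0 otherwise. It is in *pure state* 1 if it has one class, and in pure state 0 if all its classes are singletons.

A *lift* of a loopless multigraph replaces the vertices $x$ by disjoint bundles $F_x$, and each edge $xy$ by a perfect matching between $F_x$ and $F_y$.

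Random lifts go back to Amit and Linial (2002). The next lemma is in the spirit of the lower bound of Alon and Marx (2011) on the number of adjacent pairs of classes in a balanced partition.

**Lemma 1.** Every bipartite multigraph with $v\ge1$ vertices has a lift such that, in every $D$-assignment, fewer than $32kv$ edges of the multigraph join bundles of different values.

**Proof.** Choose the matchings independently and uniformly. A *marking* selects a subset $A_x\subseteq F_x$ for each $x$. An edge is *split* if its ends can be named $x,y$ so that $|A_x|\ge3c/4>|A_y|$. A matched pair over this edge is *crossing* if it joins $A_x$ to $F_y\setminus A_y$. We exclude two events.

*Event 1: some marking has $m\ge32kv$ split edges and fewer than $mc/8$ crossing pairs.*

For a fixed marking, the expected number of crossing pairs is at least $3mc/16$. Hoeffding's bound gives probability at most $e^{-mc/128}\le e^{-cv}$. There are $2^{cv}$ markings, so Event 1 has probability less than $1/2$.

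*Event 2: the bundles have partitions such that marking the elements of the heavy classes gives $m\ge32kv$ split edges and at least $mc/8$ crossing pairs, while over each split edge $xy$ each heavy class of $F_x$ is matched into at most $2D$ classes of $F_y$.*

Fix the partitions, which determine the split edges. For each split edge $xy$, specify the following data.

- The elements of $A_x$ that lie in crossing pairs. There are at most $2^c$ choices.
- For each of the at most $\sqrt c/8$ heavy classes of $F_x$, a list of at most $2D$ light classes of $F_y$. By (1), there are at most $(c+1)^{D\sqrt c/4}\le2^c$ choices.

The list of its class leaves each specified element at most $2D\cdot8\sqrt c=16c^{1-1/k}$ permitted images. We have $c(c-1)\cdots(c-z+1)\ge(c/e)^z$ for $0\le z\le c$. Hence $z$ specified elements all receive permitted images with probability at most
$$(16e\,c^{-1/k})^z\le44^c\,c^{-z/k}.$$
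The numbers $z$ sum to at least $mc/8$ over the split edges. The probability for the fixed partitions is therefore at most
$$\bigl(176\,c^{-1/(8k)}\bigr)^{cm}\le c^{-cm/(16k)}\le c^{-2cv},$$
where we used $c^{1/(16k)}\ge2^{7.5}>176$. There are at most $c^{cv}$ choices of partitions, so Event 2 has probability less than $1/2$.

Take a lift for which neither event occurs. In a $D$-assignment, the neighbours of a class lie on at most $D+1\le2D$ units. Mark the elements of the heavy classes. The split edges are exactly those joining bundles of different values. If there were at least $32kv$ of them, one of the two events would occur. $\square$

Apply Lemma 1 to two vertices joined by $64k=g/8$ parallel edges, and call the resulting lift a *link*. The two bundles of a link have the same value in every $D$-assignment.

A link has short cycles. We next construct graphs that transmit a value without having any. Two parallel edges count as a cycle of length two.

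**Lemma 2.** Let $b\ge1$. For every sufficiently large multiple $N$ of $b$, there is a multigraph with layers $V_0,\dots,V_t$ of size $N$, and a partition of $V_t$ into *blocks* of size $b$, such that:

1. Edges join consecutive layers, and each vertex has at most $g$ edges to each adjacent layer.
2. Any $X\subseteq V_{i-1}$ and $X'\subseteq V_i$ with $|X|,|X'|\ge N/2$ are joined by at least $gN/8$ edges.
3. After each block is identified to one vertex, there is no cycle of length at most $2t$.

**Proof.** Put $g$ independent random perfect matchings between each two consecutive layers. Fixed sets $X,X'$ as in item 2 are joined by at least $gN/4$ edges in expectation. They are joined by fewer than $3gN/16$ edges with probability at most $e^{-gN/128}\le e^{-16N}$. There are at most $t4^N$ such pairs, so with probability tending to one each is joined by at least $3gN/16$ edges.

A cycle of length $\ell$ after the identification is described by $\ell$ distinct directed edges. There are at most $((t+1)N)^\ell$ choices of their heads, then at most $b^\ell$ choices of their tails, and $g^\ell$ choices of their matchings. All $\ell$ edges are present with probability at most $(N-\ell)^{-\ell}$. So the expected number of cycles of length at most $2t$ stays bounded as $N$ grows, and with probability tending to one there are at most $N$ of them. Delete an edge from each. Since $N\le gN/16$, item 2 holds afterwards. $\square$

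**Definition 3.** A *branch* is a graph from Lemma 2 with $b=1$. Let $N'$ be its layer size. A *trunk* is a graph from Lemma 2 with $b=N'$ and with $M\ge2$ blocks. Take one trunk and $M$ disjoint copies of the branch, and identify the first layer of branch $j$ with block $j$. Lift each pair of consecutive layers, in the trunk and in each branch, by Lemma 1. Let the layers alternate between sensors and indicators.

The result is a *selector*. Its *inputs* are the bundles in the first layer of the trunk. Its *$j$-outputs* are the bundles in the last layer of branch $j$.

We fix one selector. Its size, and in particular $M$, depends only on $c$ and $k$.

**Lemma 3.** The selector has the following properties.

1. If all inputs have value $\beta$ in a $D$-assignment, then some output has value $\beta$.
2. Let $\beta,\beta_1,\dots,\beta_M\in\{0,1\}$, with $\beta_j\ne\beta$ for at most one $j$. The bundles can be partitioned so that all inputs are in pure state $\beta$, all $j$-outputs are in pure state $\beta_j$ for every $j$, and every matching takes each class at either end into at most two classes.

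**Proof.** For item 1, consider two consecutive layers of size $N$ in the trunk or in a branch. Suppose at least half of the first has value $\beta$ and at least half of the second has value $1-\beta$. By Lemma 2, at least $gN/8=32k\cdot2N$ edges then join bundles of different values, contrary to Lemma 1.

By induction, at least half of the last trunk layer has value $\beta$. The same therefore holds for some block. A second induction shows that it holds for the last layer of that block's branch.

For item 2, use pure state $\beta$ everywhere if all $\beta_j$ equal $\beta$. Otherwise let $R$ be the exceptional branch $j$, including its block. We measure distances from $R$ in the underlying multigraph. Paths leave $R$ through its block, which lies in one layer. Hence adjacent vertices outside $R$ at finite distance have distances of different parity.

We claim that a vertex at distance $i$, where $1\le i\le t$, has exactly one edge to distance $i-1$. Otherwise, follow two shortest paths with different first edges until they meet or reach $R$. This gives either a cycle or a path between two distinct vertices of block $j$. It has length at most $2t$ and uses no edge of $R$. If it uses no trunk edge, it is a cycle in another branch. If it does use trunk edges, these form a closed trail once the blocks are identified. Both cases contradict item 3 of Lemma 2.

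Number the elements of each bundle in block $j$ by $0,\dots,c-1$. Transport these numberings through the matchings along the unique shortest paths, up to distance $t$. At distance $i$, put the elements numbered $a$ and $a'$ in one class exactly when
$$\lfloor a/2^{i}\rfloor=\lfloor a'/2^{i}\rfloor\quad(\text{if }\beta_j=0),\qquad
\lfloor a/2^{t-i}\rfloor=\lfloor a'/2^{t-i}\rfloor\quad(\text{if }\beta_j=1).$$
This is pure state $\beta_j$ at distance 0 and pure state $\beta$ at distance $t$. Use pure state $\beta_j$ throughout $R$ and pure state $\beta$ on all remaining bundles.

A matching between distances $i-1$ and $i\le t$ preserves the numbering, so it takes each class into at most two classes. Every other matching joins equal pure states. The inputs and the outputs of the other branches have distance at least $t$, so they are in pure state $\beta$. $\square$

Lemma 3 suggests the following source problem.

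**Definition 4.** An *$M$-system* consists of Boolean variables, designated variables $p_0$ and $p_1$, and constraints $(y;z_1,\dots,z_M)$, in which variables may repeat. Consider valuations with $p_0=0$ and $p_1=1$. Such a valuation is *strong* if each constraint has at most one index $j$ with $z_j\ne y$. It is *weak* if each constraint has at least one index $j$ with $z_j=y$.

We prove its hardness by the method of Austrin et al. (2017), using two published results.

- **Label Cover** (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\pi_{uw}:[L]\to[L]$ on each edge, from its left end $u$ to its right end $w$. A labelling $\lambda$ satisfies the edge if $\pi_{uw}(\lambda(u))=\lambda(w)$. For every $\eta>0$ there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\eta$ of the edges can be satisfied.
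- **Sensitivity** (Simon, 1983). Suppose that, at every input of a Boolean function, fewer than $M$ single-coordinate flips change its value. Then the function depends on at most $M4^M$ coordinates.

**Lemma 4.** For every fixed $M\ge2$, it is NP-hard to distinguish $M$-systems with a strong valuation from those with no weak valuation.

**Proof.** Reduce from Label Cover with $\eta<1/(M4^M)$.

1. For each vertex $u$ and each $x\in\{0,1\}^L$, introduce a variable $q_u(x)$.
2. For each $u$ and $x$, and any $M$ distinct coordinates, add the constraint $(q_u(x);q_u(x^1),\dots,q_u(x^M))$. Here $x^j$ is $x$ with the $j$-th chosen coordinate flipped.
3. Identify every $q_u(0,\dots,0)$ with $p_0$ and every $q_u(1,\dots,1)$ with $p_1$. For each edge $uw$ and each $x$, identify $q_w(x)$ with $q_u(x\circ\pi_{uw})$.

A satisfying labelling $\lambda$ gives the strong valuation $q_u(x)=x_{\lambda(u)}$.

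Conversely, in a weak valuation each function $q_u$ is nonconstant and meets Simon's hypothesis. The set $J_u$ of coordinates on which it depends therefore has size between 1 and $M4^M$. Step 3 gives $J_w\subseteq\pi_{uw}(J_u)$. Choosing each label independently and uniformly from $J_u$ satisfies every edge with probability at least $1/(M4^M)>\eta$. $\square$

It remains to enforce the two constants. A *hub gadget* is a bundle of sensors together with one indicator adjacent to all of them. In a $D$-assignment this bundle has at most $2D$ classes. Its light classes contain at most $16c^{1-1/k}\le c/4$ elements, so it has value 1.

For the value 0 we use an expander, in the manner of expander codes (Sipser and Spielman, 1996). For every $N$, a $c$-regular bipartite Ramanujan multigraph with $N$ vertices on each side can be constructed in deterministic polynomial time (Marcus et al., 2015; Cohen, 2016). Its biadjacency matrix has second singular value at most $2\sqrt{c-1}$. By the expander mixing lemma, the number of edges between a left set $A$ and a right set $B$ is at most
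$$\frac cN|A||B|+2\sqrt{c|A||B|}.\tag{2}$$
The *core* of order $N$ has one sensor for each of the $cN$ edges. The edges at each vertex form a bundle, so every core sensor lies in two of the $2N$ *core bundles*.

**Lemma 5.** If all core bundles have value 1 in an assignment, then some unit hosts at least $16N$ sensors.

**Proof.** For a unit $u$, let $A_u$ and $B_u$ be the sets of left and right vertices whose bundles have a heavy class on $u$. Both $\sum_u|A_u|$ and $\sum_u|B_u|$ are at most $N\sqrt c/8$.

At least $cN/2$ sensors lie in heavy classes of both their bundles. Such a sensor on unit $u$ is an edge between $A_u$ and $B_u$. Put $a=\max_u|A_u|$. Summing (2) over the units and applying Cauchy–Schwarz gives
$$\frac{cN}2\le\frac cN\,a\,\frac{N\sqrt c}8+2\sqrt c\,\frac{N\sqrt c}8 .$$
Hence $a\ge2N/\sqrt c$. The left bundles are disjoint, so a unit attaining $a$ hosts at least $8\sqrt c\,a\ge16N$ sensors. $\square$

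**Theorem 1.** Let $c$ and $k$ be fixed integers satisfying (1). It is NP-hard to distinguish input graphs with a $(c,2048k)$-solution from those with no $(n/c,\;c^{1/2-1/k})$-solution.

**Proof.** Given an $M$-system, construct $G$ as follows.

1. For each constraint $(y;z_1,\dots,z_M)$, take a fresh selector. Its inputs are *terminals* of $y$, and its $j$-outputs are terminals of $z_j$.
2. Add a hub gadget, whose bundle is a terminal of $p_1$. Let $n_0$ be the number of elements so far.
3. Add a core of order $N=\max\{2n_0,c^2\}$. Its bundles are terminals of $p_0$.
4. List the terminals of each variable in any order. Join consecutive terminals of different kinds by a link. Join consecutive terminals of the same kind by two links through a fresh bundle of the other kind.

The link and the selector are fixed finite graphs, so the reduction is deterministic and polynomial. The graph $G$ is bipartite, and at most $2g$ matchings end at any bundle. Step 4 adds at most one bundle per terminal, so
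$$c^3\le n\le2n_0+3cN\le4cN .$$

Suppose that a strong valuation exists. Put the terminals and fresh bundles of each variable in the pure state given by that variable. This is consistent on the core, where all classes are singletons. Extend the partitions through the selectors by Lemma 3. Give each class, and the hub indicator, its own unit.

No unit has more than $c$ elements. Each matching contributes at most two partners to a class, so a class in a selector or a fresh bundle has at most $4g=2048k$ partners. A core sensor meets at most four links and has at most $g/2$ partners. The two units of the hub gadget have at most three partners each. Thus we have a $(c,2048k)$-solution.

Conversely, take an $(n/c,D)$-solution. It restricts to a $D$-assignment of every link and every selector. Because of the links, all terminals of a variable have the same value, and we give the variable this value. Variables without terminals get arbitrary values. The hub gadget gives $p_1=1$. Lemma 5 gives $p_0=0$, since $n/c\le4N$. By Lemma 3 the valuation is weak, and Lemma 4 completes the proof. $\square$

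At the price of a smaller exponent, three partners suffice in the solvable case.

**Theorem 2.** For every sufficiently large fixed $c$, it is NP-hard to distinguish input graphs with a $(c,3)$-solution from those with no $(n/(2^{15}c),\;c^{1/80})$-solution.

**Proof.** Take the graph $G$ from Theorem 1 with $k=8$, so that $2g=2^{13}$ and $D=c^{3/8}$. Let $T$ be a complete binary tree with $2^{13}$ leaves, with a new root attached above its top node. It has $2^{14}$ nodes, and its leaves have depth 14. Construct $G'$ as follows.

1. For each bundle $F$ and node $\tau$ of $T$, take a copy $F_\tau$. The copy at the root is $F$ itself.
2. Join the copies of each element along the edges of $T$, alternating between the two kinds.
3. Move each matching between bundles $F$ and $F'$ to leaf copies $F_\tau$ and $F'_{\tau'}$, using each leaf copy at most once. Keep the hub edges.

Then $G'$ is bipartite and has at most $2^{15}$ times as many elements as $G$. Elements adjacent in $G$ have distance at most 29 in $G'$.

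Given a strong valuation, partition every $F_\tau$ as $F$ was partitioned in Theorem 1. Give each class, and the hub indicator, its own unit. A class at an inner node has three partners. A class at a leaf has one partner in its tree and at most two across its matching. A class at the root has at most two partners, since it belongs to at most two trees, or to one tree and the hub gadget. The hub indicator has one partner. This is a $(c,3)$-solution.

Conversely, restrict a solution of $G'$ with the stated relaxed bounds to the elements of $G$. Its unit capacity is at most $|V(G)|/c$. Each unit has at most $(c^{1/80}+1)^{29}$ partners with respect to $G$, which is at most $c^{3/8}$ for large $c$. The proof of Theorem 1 now gives a weak valuation. $\square$

**Corollary 1.** For every sufficiently large fixed UCAP $=c$, it is NP-hard to approximate the least feasible IUCAP within a factor $\sqrt c/\log^2c$.

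**Proof.** Let $k=\lfloor\log c/\log\log c\rfloor$. For large $c$ we have $\log c\le c^{1/k}\le2\log c$, and (1) holds. The graphs in Theorem 1 satisfy $n/c\ge c$. The ratio between the two partner bounds is at least $\sqrt c\,\log\log c/(4096\log^2c)$, which exceeds the stated factor for large $c$. $\square$

## 3. RootPup: An Approximation Algorithm

The algorithm uses only one consequence of solvability. If $G$ has a $(c,d)$-solution, the elements within distance $r$ of a given element lie on at most $(d+1)^r$ units. Hence
$$\text{every ball of radius }r\text{ has at most }2c(d+1)^r\text{ elements.}\tag{3}$$

For a set $X$ of elements, let $\Gamma(X)$ consist of $X$ and all its neighbours. The *weight* of $X$ is $w(X)=|\Gamma(X)|$. A unit hosting exactly $X$ has fewer than $w(X)$ partners, wherever the other elements go. So units of weight at most about $\sqrt c$ are harmless. The algorithm arranges that most partners of the other units each account for weight at least about $\sqrt c$, and then limits their number using (3).

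The subroutine below is the region-growing method of Awerbuch and Peleg (1990). Diameters are measured in $G$.

**Lemma 6.** For every integer $h\ge1$, a nonempty set $W$ of elements can be partitioned in polynomial time into clusters of diameter at most $4h$ whose weights sum to at most $w(W)^{1+1/h}$.

**Proof.** Put $K=w(W)^{1/h}$, and let $R$ be the part of $W$ not yet clustered. Choose $v\in R$ and define
$$C_0=\{v\},\qquad C_{i+1}=\{u\in R:\Gamma(\{u\})\cap\Gamma(C_i)\ne\emptyset\}.$$
Some $i<h$ satisfies $w(C_{i+1})\le Kw(C_i)$, since otherwise $w(C_h)>w(W)$. Output $C_{i+1}$, call $\Gamma(C_i)$ its *kernel*, and repeat with $R\setminus C_{i+1}$.

Each cluster lies within distance $2h$ of its starting element. No element left in $R$ lies in or is adjacent to the kernel. The kernels are therefore disjoint subsets of $\Gamma(W)$, and the cluster weights sum to at most $Kw(W)$. $\square$

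Two clusters are *adjacent* if an edge joins them. The *vicinity* of a cluster consists of all clusters reachable from it in at most three such steps, including itself. The *total weight* of a family of clusters is the sum of their weights.

**Algorithm 1 (RootPup).** Input: $G$, the capacity $c$, and an integer $h\ge1$. Put $s=\lceil\sqrt c\rceil$.

1. **Cluster.** Start with singleton clusters. While some vicinity, with union $W$, has total weight greater than $w(W)^{1+1/h}$, replace its clusters by the partition of $W$ from Lemma 6.
2. **Group.** Call a cluster *large* if its weight is at least $s$, and *small* otherwise. While some large cluster is adjacent to ungrouped small clusters of total weight at least $s$, make an inclusion-minimal such family a *group*.
3. **Assign.** Give one unit to each group and one to each ungrouped small cluster. Cut each large cluster $C$ into $\lceil|C|/s\rceil$ pieces of size at most $s$, and give one unit to each piece.

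**Theorem 3.** There is a deterministic polynomial-time algorithm that, given $G$ and an integer $c\ge2$, returns an assignment with at most $c$ elements per unit. If $G$ has a $(c,d)$-solution with $d\ge1$, then every unit of this assignment has at most
$$10\sqrt c\;(d+1)^{40}\;2^{17\sqrt{\log c\,\log(d+1)}}$$
partners.

**Proof.** We first analyse RootPup for a given $h$.

*Running time.* The total weight of all clusters is a positive integer, initially $n+2|E(G)|$. Each replacement in step 1 decreases it, so there are polynomially many replacements. Step 2 forms at most $n$ groups.

*Capacity.* A small cluster has weight at most $s-1$. By minimality, a group has total weight at most $2s-2$. Since $c\ge(s-1)^2+1\ge2s-2$ and $c\ge s$, every unit has at most $c$ elements.

*Partners.* The unit of a group or of an ungrouped small cluster has at most $2s-2\le2\sqrt c$ partners. It remains to consider a piece of a large cluster $C$.

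All clusters have diameter at most $4h$. If $W$ is the union of the vicinity of $C$, then $\Gamma(W)$ lies in a ball of radius $4h+3(4h+1)+1=16h+4$. By (3) and the stopping rule of step 1, the total weight of this vicinity is at most
$$Q=\bigl(2c(d+1)^{16h+4}\bigr)^{1+1/h}\le4c^{1+1/h}(d+1)^{16h+24}.$$
The partners of the piece are of three types.

- Ungrouped small clusters adjacent to $C$. By step 2 there are fewer than $s$.
- Pieces of $C$ or of large clusters adjacent to $C$. A large cluster $C'$ has at most $|C'|/s+1\le2w(C')/s$ pieces.
- Groups with a member adjacent to $C$. All members of a group are adjacent to one large cluster, so they all lie in the vicinity of $C$. Each group has total weight at least $s$.

The last two types together contribute at most $2Q/s$ partners. Every unit therefore has at most
$$2\sqrt c+2Q/s\le10\,c^{1/2+1/h}(d+1)^{16h+24}$$
partners.

Now run RootPup for $h=1,\dots,\lceil\log c\rceil$, and return the assignment whose maximum number of partners is least. The choice $h=\bigl\lceil\sqrt{\log c/\log(d+1)}\,\bigr\rceil$ is among those tried and gives the stated bound. $\square$

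For fixed $d$ the bound is $\sqrt c\cdot2^{O(\sqrt{\log c})}$. For $d=c^{o(1)}$ it is $c^{1/2+o(1)}$.

## 4. Conclusions

Let $\alpha(d)$ be the infimum of all $a\ge0$ with the following property: for every sufficiently large fixed $c$, some polynomial algorithm finds a $(c,c^a)$-solution whenever a $(c,d)$-solution exists. Using one unit per element shows only $\alpha(d)\le1$. Assuming P ≠ NP, the landscape is now as follows.

| Promised IUCAP | Exponent | Source |
|---|---|---|
| $d\le2$ | $\alpha(d)=0$ | Aschinger et al. (2011), applied to each component |
| $d\ge3$ | $\max\{1/80,\;1/2-4096/d\}\le\alpha(d)\le1/2$ | Theorems 1–3 |

The bound $1/2-4096/d$ is trivial for $d<8192$. Otherwise it follows from Theorem 1 with $k=\lfloor d/2048\rfloor$. In particular,
$$\sup_d\alpha(d)=\lim_{d\to\infty}\alpha(d)=\tfrac12 .$$
From three partners on, no number of spare ports independent of UCAP makes the PUP easy, while about $\sqrt{\mathrm{UCAP}}$ ports do so for every fixed IUCAP.

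These results are asymptotic. The constants have not been optimized, and the hardness theorems do not cover small capacities such as UCAP $=2$. RootPup does not minimize the number of units. The exact value of $\alpha(d)$ for an individual $d\ge3$ remains open, as does the best approximation ratio when $d$ is a power of $c$.

## References

Alon, N., Marx, D., 2011. Sparse balanced partitions and the complexity of subgraph problems. *SIAM Journal on Discrete Mathematics* 25.

Amit, A., Linial, N., 2002. Random graph coverings I: General theory and graph connectivity. *Combinatorica* 22.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Aschinger, M., Drescher, C., Gottlob, G., Jeavons, P., Thorstensen, E., 2011. Tackling the partner units configuration problem. *Proc. IJCAI*.

Austrin, P., Guruswami, V., Håstad, J., 2017. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing* 46.

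Awerbuch, B., Peleg, D., 1990. Sparse partitions. *Proc. FOCS*.

Cohen, M. B., 2016. Ramanujan graphs in polynomial time. *Proc. FOCS*.

Falkner, A., Haselböck, A., Schenner, G., 2010. Modeling technical product configuration problems. *ECAI Workshop on Configuration*, 40–46.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Marcus, A. W., Spielman, D. A., Srivastava, N., 2015. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *Proc. FOCS*.

Raz, R., 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.

Simon, H.-U., 1983. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *Proc. FCT*.

Sipser, M., Spielman, D. A., 1996. Expander codes. *IEEE Transactions on Information Theory* 42.

Teppan, E. C., 2017. On the complexity of the partner units decision problem. *Artificial Intelligence* 248.

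Teppan, E. C., Friedrich, G., 2013. The partner units configuration problem: Completing the picture. arXiv:1308.6206.
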